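\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}_2(\mathcal{X})}
\newcommand{\W}{\mathcal{W}_2}

\begin{document}

\title{Moreau-Yosida Approximation by Monotonicity:\\ A Short Convergence Proof for Regularized Distributional Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing the sum of a geodesically strongly convex functional and the expectation of a convex, possibly nonsmooth, regularizer. A theorem of Nguyen and Sakurai compares the solution with the one obtained when the regularizer is replaced by its Moreau-Yosida envelope. It asserts convergence in the 2-Wasserstein distance, and gives a rate for Lipschitz regularizers.

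We obtain both assertions from one chain of three inequalities, which compares subgradients at the two solutions. The proof needs no estimate of the error of the envelope and no passage to the limit under an expectation. It also extends the rate to every convex regularizer and halves the constant, which then cannot be improved.

\medskip\noindent
\textbf{Keywords} distributional optimization $\cdot$ Moreau-Yosida envelopes $\cdot$ monotonicity
\end{abstract}

\section{Introduction}

Sampling and generative modeling can often be phrased as the minimization of a functional $F$ over $\PX$, the probability distributions on a domain $\X\subset\R^d$ with finite second moment. To favor structured samples, such as sparse ones, one adds a convex penalty $g:\R^d\to\R$ with a weight $\alpha>0$:
\begin{equation}\label{eq:P}
\min_{q\in\PX}\bigl\{G(q):=F(q)+\alpha\E_q[g]\bigr\}.
\end{equation}
Since $g$ may be nonsmooth, the method of Nguyen and Sakurai \cite{NS} works with its Moreau-Yosida envelope $g^\lambda$ and solves
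\begin{equation}\label{eq:Pl}
\min_{q\in\PX}\bigl\{G^\lambda(q):=F(q)+\alpha\E_q[g^\lambda]\bigr\}.
\end{equation}
As in \cite{NS}, we take solutions $\pi$ of \eqref{eq:P} and $\pi^\lambda$ of \eqref{eq:Pl} as given. The main theorem of that paper \cite[Theorem 1]{NS} justifies the replacement. For geodesically $\mu$-strongly convex $F$, it states that $\W^2(\pi^\lambda,\pi)\to0$ as $\lambda\to0$, and that $\W^2(\pi^\lambda,\pi)\le\alpha\lambda\|g\|_{\mathrm{Lip}}^2/(2\mu)$ if $g$ is Lipschitz.

\medskip\noindent
\textbf{Contributions}. We prove the two statements together, under the same hypotheses. We write down the first-order optimality conditions of \eqref{eq:P} and \eqref{eq:Pl}, and subtract them along an optimal coupling. This dispenses with the ingredients of the original argument: the convexity of $G$ and $G^\lambda$, a gradient of the nonsmooth functional $G$, the decomposition of objective values, the pointwise convergence of $g^\lambda$, and the separate estimate of $g-g^\lambda$ for Lipschitz $g$. It also avoids a limiting step that the original argument leaves unjustified.

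\section{Related Works}

The only earlier proof of the general theorem that we know is in \cite[Appendix A.1]{NS}. It compared the values of $G$ and $G^\lambda$ at both solutions and arrived at
\begin{equation}\label{eq:old}
\W^2(\pi^\lambda,\pi)\le\frac{\alpha}{\mu}\,\E_{\pi^\lambda}[g-g^\lambda].
\end{equation}
For Lipschitz $g$, a uniform bound on $g-g^\lambda$ finished the proof. For general $g$, convergence was inferred from the pointwise limit $g^\lambda\to g$. This does not suffice, because the measure in \eqref{eq:old} also depends on $\lambda$ (see Section~\ref{sec:ex}).

More is known when $F$ is a Kullback-Leibler (KL) divergence, since both solutions then have explicit densities. For Lipschitz $g$, Durmus, Moulines and Pereyra \cite{DMP} bounded the total variation distance by $O(\lambda)$. Xin and Zhang \cite[Proposition 5.9]{XZ} proved $\W(\pi^\lambda,\pi)=O(\lambda)$, which is a better rate than ours in that case. These density-based arguments do not apply to a general $F$.

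The tools that we combine are classical. The last two inequalities of our chain are the standard estimate for Yosida approximations of a monotone operator, as in Brezis \cite[proof of Th\'eor\`eme 3.1]{Br}. Monotonicity of Wasserstein gradients is in \cite[Section 10.1]{AGS} and \cite[Proposition 2.8]{LBD}, and the derivation of pointwise optimality from the first variation follows \cite[Chapter 7]{Sa}. Salim and Richt\'arik \cite{SR} treated composite sampling as a monotone inclusion, and their dual variable is the KL instance of our field $u$.

\section{Preliminaries}

We recall the textbook facts from convex analysis that we need, and then the hypotheses of \cite{NS}.

\subsection{Moreau-Yosida Envelopes and Subgradients}

A vector $u$ belongs to $\partial g(x)$ if $g(z)\ge g(x)+\langle u,z-x\rangle$ for all $z\in\R^d$. Taking $z=x+u$ shows that $\|u\|\le\|g\|_{\mathrm{Lip}}$ for Lipschitz $g$. Adding two such inequalities shows that $\partial g$ is monotone:
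\begin{equation}\label{eq:mono}
\langle u-u',x-x'\rangle\ge0\qquad\text{for }u\in\partial g(x),\ u'\in\partial g(x').
\end{equation}

\begin{defn}
(Moreau-Yosida envelope) For $\lambda>0$,
\[
g^\lambda(y)=\min_{z\in\R^d}\Bigl\{g(z)+\frac1{2\lambda}\|y-z\|^2\Bigr\}.
\]
\end{defn}
\noindent
The envelope is convex and differentiable, and the minimum is attained at $z=y-\lambda\nabla g^\lambda(y)$ \cite[Theorem 2.26]{RW}. The optimality condition for this $z$ reads
\begin{equation}\label{eq:yosida}
v\in\partial g(y-\lambda v),\qquad\text{where }v=\nabla g^\lambda(y).
\end{equation}

We also use \emph{Fermat's rule}. Let $\varphi:\R^d\to\R$ be convex, let $x$ minimize $h+\alpha\varphi$ over a convex set $\X$, and let $h$ be differentiable at $x$. Then some $u\in\partial\varphi(x)$ satisfies
\begin{equation}\label{eq:fermat}
\langle\nabla h(x)+\alpha u,\,z-x\rangle\ge0\qquad\text{for all }z\in\X.
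\end{equation}
For affine $h$ this is \cite[Theorem 27.4]{Ro}. In general, differentiating along segments from $x$ shows that $x$ also minimizes $\langle\nabla h(x),\cdot\rangle+\alpha\varphi$ over $\X$, so the affine case applies.

\subsection{Wasserstein Space and Geodesic Convexity}

The setting is that of \cite[Section 3.2]{NS}. The domain $\X$ is convex, as is needed for $\PX$ to be a geodesic space. It need not be open, closed or bounded. Since \cite{NS} writes distributions as densities, $\PX$ may mean either all distributions with finite second moment or only those with a density. We cover both conventions.

The distance $\W^2(p,p')$ is the minimum of $\E\|x-y\|^2$ over random pairs with $x\sim p$ and $y\sim p'$. A pair that attains it is an \emph{optimal coupling}.

\begin{defn}\label{def:var}
(First variation) The first variation of $F$ at $p$ is a function $h_p:\X\to\R$ such that, for $q\in\PX$,
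\[
\lim_{\epsilon\downarrow0}\frac{F(p+\epsilon(q-p))-F(p)}{\epsilon}=\E_q[h_p]-\E_p[h_p].
\]
\end{defn}
\noindent
In \cite{NS}, the Wasserstein gradient $\mathtt{grad}F(p)$ is the tangent vector represented by the field $\nabla h_p$. Of the regularity this presupposes, we use only that $h_p$ is continuous, and differentiable $p$-a.e.\ with $\nabla h_p\in L^2(p)$.

\begin{defn}
(Geodesic strong convexity) $F$ is geodesically $\mu$-strongly convex if, for all $p,p'\in\PX$ and every optimal coupling $(x,y)$ of them,
\begin{equation}\label{eq:conv}
F(p')\ge F(p)+\E\langle\nabla h_p(x),y-x\rangle+\frac\mu2\W^2(p,p').
\end{equation}
\end{defn}
\noindent
This is \cite[Definition 4]{NS}, with the term $\langle\mathtt{grad}F(p),\mathtt{Exp}_p^{-1}(p')\rangle_p$ written out in the usual way (cf.\ \cite[Proposition 2.8]{LBD}).

\section{Convergence of the Moreau-Yosida Approximation}

Both statements of \cite[Theorem 1]{NS} are contained in the following estimate.

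\begin{thm}\label{thm:main}
Let $F$ be geodesically $\mu$-strongly convex with $\mu>0$, and let $g:\R^d\to\R$ be convex. There is a field $u\in L^2(\pi)$, with $u(x)\in\partial g(x)$ for $\pi$-a.e.\ $x$, such that for all $\lambda>0$,
\begin{equation}\label{eq:main}
\W^2(\pi^\lambda,\pi)\le\frac{\alpha\lambda}{4\mu}\,\E_\pi\|u\|^2 .
\end{equation}
In particular, $\lim_{\lambda\to0}\W^2(\pi^\lambda,\pi)=0$, and if $g$ is Lipschitz, then
\begin{equation}\label{eq:lip}
\W^2(\pi^\lambda,\pi)\le\frac{\alpha\lambda}{4\mu}\,\|g\|_{\mathrm{Lip}}^2 .
\end{equation}
\end{thm}
\noindent
The proof is given in Appendix~\ref{app:proof}. Unlike \eqref{eq:old}, the bound \eqref{eq:main} integrates a fixed function against a fixed measure, so convergence needs no further argument. The variational representation of $F$, which \cite{NS} assumes for its algorithm, plays no role.

When $\pi$ has a density, the proof uses \eqref{eq:conv} only between $\pi$ and $\pi^\lambda$. It uses Definition~\ref{def:var} only at these two distributions, with $q$ uniform on a small ball in $\X$. Hence $F$ may be infinite or nondifferentiable elsewhere. This covers $F=KL(\cdot,\rho)$ on $\R^d$, for a smooth and strongly log-concave $\rho$, whenever $\mathtt{grad}F(\pi)$ exists, that is, whenever $\nabla g\in L^2(\pi)$. For \eqref{eq:conv} in that case, see \cite[Section 10.4]{AGS}.

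\section{Examples}\label{sec:ex}

In both examples, $\X=\R$ and $\alpha=\mu=1$. Neither is used in the proof.

\medskip\noindent
\textbf{The constant is optimal}. Let $F(q)=\frac12\E_{x\sim q}[(x-1)^2]$, $g(x)=|x|$ and $\lambda=1$. Then $\pi=\delta_0$. Since $g^1(y)=y^2/2$ on $[-1,1]$, we have $\pi^1=\delta_{1/2}$. Both sides of \eqref{eq:lip} equal $1/4$.

\medskip\noindent
\textbf{The bound \eqref{eq:old} can be infinite}. Consider the sampling problem with $F=KL(\cdot,\mathcal N(0,1))$ and $g(x)=\exp(x^4)$. The density of $\pi^\lambda$ is proportional to $\exp(-x^2/2-g^\lambda(x))$, and $1\le g^\lambda(x)\le1+x^2/(2\lambda)$. This density lies between multiples of two Gaussian densities, so $\E_{\pi^\lambda}[g-g^\lambda]=\infty$ for every $\lambda>0$. In contrast, $u=g'$ is square-integrable under $\pi\propto\exp(-x^2/2-g(x))$, and \eqref{eq:main} gives $\W^2(\pi^\lambda,\pi)=O(\lambda)$.

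\section{Conclusion}

We have shown that the approximation theorem of \cite{NS} follows from monotonicity and a completed square. The only link needed between $g^\lambda$ and $g$ is that a gradient of the envelope is a subgradient of $g$ at a nearby point. The same computation gives convergence, a rate for every convex regularizer, and the best constant in the Lipschitz case.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
\emph{Optimality conditions.} Let $(p,\varphi)$ be $(\pi,g)$ or $(\pi^\lambda,g^\lambda)$, and put $\psi=h_p+\alpha\varphi$. Let $q$ be concentrated in a small ball around a point $z\in\X$. Comparing the minimizer $p$ with $p+\epsilon(q-p)$ gives $\E_q[\psi]\ge\E_p[\psi]$, and shrinking the ball gives $\psi(z)\ge\E_p[\psi]$. A function that is nowhere below its mean equals its mean almost everywhere. So $p$-a.e.\ point minimizes $\psi$ over $\X$. By \eqref{eq:fermat}, for $\pi$-a.e.\ $x$, for $\pi^\lambda$-a.e.\ $y$ and for all $z\in\X$,
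\begin{equation}\label{eq:opt}
\langle\nabla h_\pi(x)+\alpha u,\,z-x\rangle\ge0,
\qquad
\langle\nabla h_{\pi^\lambda}(y)+\alpha v,\,z-y\rangle\ge0,
\end{equation}
where $u=u(x)\in\partial g(x)$ does not depend on $\lambda$, and $v=\nabla g^\lambda(y)$.

We check that $u\in L^2(\pi)$. If $\pi$ has a density, it gives no mass to the boundary of the convex set $\X$, so \eqref{eq:opt} forces $u=-\nabla h_\pi/\alpha\in L^2(\pi)$. Otherwise $\PX$ contains the point masses. Let $m\in\X$ be the mean of $\pi$. For $p=\delta_m$ and $p'=\pi$ the linear term in \eqref{eq:conv} vanishes, so Jensen's inequality gives $G(\pi)\ge G(\delta_m)+\frac\mu2\W^2(\delta_m,\pi)$. Hence $\pi=\delta_m$, and $u$ is a single vector.

\medskip
\emph{The estimate.} Let $(x,y)$ be an optimal coupling of $\pi$ and $\pi^\lambda$. Adding \eqref{eq:conv} for $(\pi,\pi^\lambda)$ and for $(\pi^\lambda,\pi)$ gives
\[
\mu\W^2(\pi^\lambda,\pi)\le\E\langle\nabla h_\pi(x)-\nabla h_{\pi^\lambda}(y),\,x-y\rangle .
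\]
Almost surely,
\[
\langle\nabla h_\pi(x)-\nabla h_{\pi^\lambda}(y),\,x-y\rangle
\le\alpha\langle u-v,\,y-x\rangle
\le\alpha\lambda\langle u-v,\,v\rangle
\le\frac{\alpha\lambda}{4}\|u\|^2 .
\]
The first inequality is the sum of the two in \eqref{eq:opt}, taken at $z=y$ and $z=x$ respectively. The second is \eqref{eq:mono} for $u\in\partial g(x)$ and $v\in\partial g(y-\lambda v)$, which holds by \eqref{eq:yosida}. The third is $\|u/2-v\|^2\ge0$.

Taking expectations proves \eqref{eq:main}. The limit follows because $\E_\pi\|u\|^2$ is finite and independent of $\lambda$, and \eqref{eq:lip} follows from $\|u\|\le\|g\|_{\mathrm{Lip}}$.
\end{proof}

\end{document}
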